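# Sharp Exponents for Wasserstein $k$-NN Classifiers on Finite Wavelet Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponnoprat proved that, under the Wasserstein distance $W_1$, the $k$-nearest neighbor classifier is universally consistent on densities given by finite wavelet series. We show that the exponent $1$ cannot be raised. For every $p>1$, the statement fails under $W_p$ for all Daubechies wavelets of high enough order, and for $p=2$ five vanishing moments suffice. For spline wavelets of degree $m$ we determine the exact range of universal consistency: it is $p\le 2+\frac1{m+1}$ if $m\le2$, and $p<\frac{m+1}{m-1}$ if $m\ge3$. In particular, under $W_2$ the classifier is universally consistent on quadratic spline densities but not on cubic ones. Each counterexample lives on a two-parameter family of densities.

## 1 Introduction

For probability densities $f,g$ on $[0,1]$ with distribution functions $F,G$, and for $1\le p<\infty$, the $p$-Wasserstein distance is
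$$W_p(f,g)=\Big(\int_0^1|F^{-1}(v)-G^{-1}(v)|^p\,dv\Big)^{1/p}.$$

Let $X$ be a family of densities, and draw $n$ independent labeled examples from a law on $X\times\{0,1\}$. The $k_n$-NN classifier labels a new density by a majority vote among the $k_n$ examples closest to it in $W_p$, with distance ties broken at random. Write $R_n$ for its error probability and $R^*$ for the Bayes risk.

**Definition 1.1.** The classifier is *universally consistent* on $(X,W_p)$ if $\mathbb E[R_n]\to R^*$ for every law, whenever $k_n\to\infty$ and $k_n/n\to0$.

Fix a compactly supported scaling function $\phi$ and wavelet $\psi$. Following Ponnoprat [13], let $\mathcal V_N$ be the set of probability densities on $[0,1]$ of the form
$$\sum_k\alpha_k\phi_{j_0k}+\sum_{j=j_0}^N\sum_k\beta_{jk}\psi_{jk}.$$
Theorem 6 of [13] gives universal consistency on $(\mathcal V_N,W_1)$ for a class of wavelets that includes the $C^1$ Daubechies wavelets. Since $\mathcal V_N$ is a compact convex set of finite dimension, one might expect the same conclusion for every $p$. This paper determines how far the exponent can be raised.

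### 1.1 Prior work

Stone [16] proved universal consistency in Euclidean space. The result extends to separable spaces of $\sigma$-finite metric dimension [2, 4, 5, 7, 15]. Pestov [12] recently proved the converse for complete separable spaces. This reduces our question to a geometric one, but does not settle it for any particular family of densities.

Besides wavelet series, [13] treats finite base spaces under $W_1$ and Gaussian measures under $W_2$. Gromov–Wasserstein analogues appear in [9]. We know of no earlier result, positive or negative, on $(\mathcal V_N,W_p)$ with $p>1$.

Two known phenomena lie behind our examples. First, for $p>1$ the distance $W_p$ is sensitive to zeros of the density; see Bobkov and Ledoux [3] and Niles-Weed and Berthet [11]. Second, anisotropic balls can violate the Besicovitch covering property in finite dimension, depending on their exact shape; see Aimar and Forzani [1] and Le Donne and Rigot [10].

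### 1.2 The main results

Our first result shows that Theorem 6 of [13] has no extension to any $p>1$.

**Theorem 1.** *Let $m\ge2$ be even and $p\ge\frac{m+1}{m-1}$. For a Daubechies wavelet with at least $m+1$ vanishing moments, and for every $N\ge j_0$, the $k_n$-NN classifier is not universally consistent on $(\mathcal V_N,W_p)$.*

The example uses only polynomial densities. For these the exponent is exact from degree four on.

**Theorem 2.** *Let $d\ge4$ and $m=2\lfloor d/2\rfloor$. The $k_n$-NN classifier is universally consistent under $W_p$ on the polynomial densities of degree at most $d$ if and only if $p<\frac{m+1}{m-1}$.*

Next, consider the compactly supported spline wavelets of degree $m$ [6]. Here $\mathcal V_N$ consists of all densities of class $C^{m-1}$ that are polynomials of degree at most $m$ between consecutive points of $2^{-N-1}\mathbb Z$. The case $m=0$ is the Haar wavelet, whose densities are histograms. For these families we obtain a complete answer.

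**Theorem 3.** *Let $N\ge\max\{1,j_0\}$. For the spline wavelet of degree $m$, the $k_n$-NN classifier is universally consistent on $(\mathcal V_N,W_p)$ if and only if*
$$p\le 2+\frac1{m+1}\qquad\text{and}\qquad m(p-1)<p+1 .$$

The first few ranges are as follows.

| Degree $m$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Universally consistent iff | $p\le3$ | $p\le\frac52$ | $p\le\frac73$ | $p<2$ | $p<\frac53$ | $p<\frac32$ |

In every negative case we prove more. For each sequence with $k_n/n\to0$, there is a law with $R^*=0$ and $\limsup\mathbb E[R_n]\ge\frac12$, however ties are broken.

Section 3 collects the tools. Sections 4 and 5 give the two counterexamples, and Section 6 proves that there is no further obstruction.

## 2 Notations

Distribution functions are denoted by the capital letters of their densities. We write $\Phi=W_p^p$ and $J(s)=|s|^{p-1}\operatorname{sgn}s$, and $\|\cdot\|$ is the supremum norm on $[0,1]$. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

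The points $0$ and $1$ count as knots. A *cell* is a closed interval between consecutive knots. Since $\|F-G\|_{L^1}=W_1\le W_p\le W_1^{1/p}$, each $W_p$ induces the usual topology on the densities of a finite-dimensional space.

## 3 Preliminary results

**Definition 3.1.** A *star* in a metric space $(X,d)$ consists of a *hub* $h$ and *centers* $f_1,\dots,f_M$, with $M\ge2$, such that
$$d(f_i,f_j)>\max\{d(f_i,h),d(f_j,h)\}\qquad(i\ne j).$$
Its *radius* is $\max_i d(f_i,h)$.

No center can equal the hub. Stars give an equivalent form of the notion of dimension used in [13, 15].

**Definition 3.2.** The space $X$ has *$\sigma$-finite metric dimension* if it is a countable union of sets $Y$ with the following property. For some $r_0>0$, stars of radius less than $r_0$, with centers in $Y$ and hub anywhere in $X$, have a bounded number of centers.

**Theorem 4** ([2, 4, 15]; see also [5, 7]). *The $k_n$-NN classifier is universally consistent on every separable metric space of $\sigma$-finite metric dimension.*

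This applies to subsets of finite-dimensional normed spaces [7], which settles $p=1$. From now on $p>1$.

For the negative results we use a construction of Preiss [14], adapted to classification by Pestov [12]. We include the short version that we need.

**Lemma 5.** *Let $K\subset X$ be nonempty and compact. Suppose that every nonempty relatively open subset of $K$ contains the centers of stars with arbitrarily many centers and arbitrarily small radius. If $k_n/n\to0$, there is a law on $X\times\{0,1\}$ with $R^*=0$ and $\limsup\mathbb E[R_n]\ge\frac12$, under any tie-breaking.*

*Proof.* We build generations of disjoint compact subsets of $K$ with nonempty relative interior, called pieces. Generation $1$ is $K$ itself.

Suppose generation $g$ has $N_g$ pieces. Choose $n_g\ge g$ so large that a point of mass $2^{-g-1}/N_g$ occurs at least $k_{n_g}$ times in a sample of size $n_g$, with probability at least $1-1/g$. In the interior of each piece, choose the $2gn_g$ centers of a star whose radius is less than the distance between any two pieces.

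Surround these centers by disjoint pieces of diameter at most $1/g$, inside the old ones, to form generation $g+1$. The star inequalities are strict. So we can take the new pieces small enough that each of their points is strictly closer to the hub of its star than to any other new piece.

Give every hub chosen at stage $g$ mass $2^{-g-1}/N_g$ and label $1$. Put the remaining mass $\frac12$, with label $0$, on the intersection of the generations, dividing it equally among the pieces of each generation. This part has no atoms, so $R^*=0$.

Take a query with label $0$ and let $n=n_g$. With probability at least $1-2/g$, the sample contains $k_n$ copies of the query's stage-$g$ hub and no point with label $0$ in the query's piece of generation $g+1$. All $k_n$ neighbors then have label $1$. ∎

The iteration is necessary, because a countable space always has $\sigma$-finite metric dimension. In particular, the single infinite star in [13, Section 4] does not by itself yield inconsistency, and we do not rely on that argument.

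We next express $W_p$ through distribution functions. For $s\in[F(x)-1,F(x)]$, let the *displacement* $\Delta_f(x,s)$ be the number $\Delta$ of least absolute value such that
$$F(x)-F(x-\Delta)=s.$$
It has the sign of $s$, increases with $s$, and is at most $1$ in absolute value. Put $\Delta_{f,g}(x)=\Delta_f(x,F(x)-G(x))$.

**Lemma 6.** *For densities $f,g,h$, with $U=F-G$,*
$$\Phi(f,h)\ge\Phi(f,g)+p\int_0^1J(\Delta_{f,g})\,(G-H)\,dx,\tag{1}$$
$$\frac p2\int_0^1|U|\,|\Delta_f(x,U/2)|^{p-1}dx\le\Phi(f,g)\le p\int_0^1|U|\,|\Delta_{f,g}|^{p-1}dx.\tag{2}$$

*Proof.* Integrate $p|x-F^{-1}(v)|^{p-1}$ over the region between the graphs of $F$ and $G$. Integrating first in $x$ gives $\Phi(f,g)$. Integrating first in $v=F(x)-s$ gives
$$\Phi(f,g)=p\int_0^1\int_0^{U(x)}J(\Delta_f(x,s))\,ds\,dx$$
(compare [3, Section 2]). Both claims follow because the inner integrand increases with $s$ and has the sign of $s$. ∎

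Suppose that $f(x)\asymp y^q$ near a point $z$, where $y=|x-z|$. An interval of length $r$ with endpoint $x$ then has mass $\asymp r(y+r)^q$. Hence, for small $y$ and $s$,
$$|\Delta_f(x,s)|\asymp D_q(y,|s|),\qquad D_q(y,s):=\min\{s^{1/(q+1)},\ s/y^q\}.\tag{3}$$
If $f\asymp y^q$ on all of $[0,1]$, then (3) needs no smallness assumption.

## 4 The $k_n$-NN classifier is not universally consistent when $p\ge\frac{m+1}{m-1}$

The centers of our stars will have a zero of order $m$, and the hub will fill that zero slightly. This lowers the cost of transport through the zero at many scales at once.

**Proposition 7.** *Let $m\ge2$ and $p\ge\frac{m+1}{m-1}$. The conclusion of Lemma 5 holds on the spline densities of degree $m$ with the single interior knot $\frac12$. If $m$ is even, it also holds on the polynomial densities of degree at most $m$.*

*Proof.* The hypothesis says that $(m-1)(p-1)\ge2$, so $m(p-1)>2$. For $w$ near $\frac12$, define
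$$f_w(x)=c_\pm(w)\,|x-z(w)|^m\qquad\text{for }\pm(x-z(w))\ge0,$$
where $c_\pm$ are chosen to give the left and right sides masses $w$ and $1-w$.

In the spline case take $z(w)=\frac12$. In the polynomial case define $z(w)$ by $(z/(1-z))^{m+1}=w/(1-w)$, which makes $c_-=c_+$. In both cases $z$ and $c_\pm$ are smooth in $w$, and at $w=\frac12$ we have $z=\frac12$ and $c_-=c_+$.

*Step 1: the limiting displacement.* For $\pm y\ge0$ put $P(y)=\pm c_\pm|y|^{m+1}/(m+1)$. Define $\Delta_\infty(y)>0$ by $P(y)-P(y-\Delta_\infty(y))=1$. As in (3), $\Delta_\infty(y)\lesssim(1+|y|)^{-m}$. Therefore
$$\Lambda(w)=\int_{\mathbb R}y\,\Delta_\infty(y)^{p-1}dy$$
converges and is continuous in $w$.

At $w=\frac12$ and for $y,r>0$, the function $P$ increases less on $[y-r,y]$ than on $[-y-r,-y]$. Thus $\Delta_\infty(y)>\Delta_\infty(-y)$, and $\Lambda(\frac12)>0$.

Choose a closed interval $I$ around $\frac12$ on which $\Lambda>0$ and $|w-z|\le z(1-z)/2$. We apply Lemma 5 to $K=\{f_w:w\in I\}$. Fix $w$ in the interior of $I$ and write $z=z(w)$.

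*Step 2: the hub.* The linear density
$$g(x)=1+\frac{w-z}{z(1-z)}(1-2x)$$
satisfies $g\ge\frac12$ and $G(z)=w=F_w(z)$. Put $h_a=(1-a)f_w+ag$.

Let $t=\ell^{m+1}$ be small, and assume $\theta:=a/\ell^m\le1$. Rescale the displacement by setting
$$\widetilde\Delta(y)=\ell^{-1}\Delta_{f_{w+t},h_a}(z+\ell y).$$
We have $|F_{w+t}(x)-H_a(x)|\lesssim t+a|x-z|$, and the zero of $f_{w+t}$ is $z+O(t)$. Hence (3) gives
$$|\widetilde\Delta(y)|\lesssim\frac{1+\theta|y|}{(1+|y|)^m}.\tag{4}$$
As $\ell,\theta\to0$, locally uniformly in $y$,
$$\frac{F_{w+t}(z+\ell y)-w}{t}\to1+P(y),\qquad\frac{H_a(z+\ell y)-w}{t}\to P(y).$$
It follows that $\widetilde\Delta\to\Delta_\infty$ pointwise.

*Step 3: three estimates.* First take $a=0$. By (4), $\int|\Delta_{f_{w+t},f_w}|^{p-1}dx\lesssim\ell^p$. Also $F_{w+t}-F_w\asymp t$ on $|x-z|\le\ell$. Thus (2) and (3) give
$$\Phi(f_{w+t},f_w)\asymp t\ell^p.\tag{5}$$
Since $\|F_{w+s}-F_w\|\lesssim s$, inequality (1) gives
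$$\Phi(f_{w+t},f_{w+s})\ge\Phi(f_{w+t},f_w)-Cs\ell^p\qquad(0\le s\le t).\tag{6}$$

Now let $a>0$. Applying (1) to the triple $(f_{w+t},h_a,f_w)$, we obtain
$$\Phi(f_{w+t},f_w)-\Phi(f_{w+t},h_a)\ge pa\ell^{p+1}\int J(\widetilde\Delta(y))\,\frac{(G-F_w)(z+\ell y)}{\ell}\,dy.$$
The fraction is $O(|y|)$ and tends to $g(z)y$. By (4) and dominated convergence, the integral over $|y|\le1/\theta$ tends to $g(z)\Lambda(w)>0$. The remaining part is bounded in absolute value by
$$C\theta^{p-1}\int_1^{1/\ell}y^{1-(m-1)(p-1)}dy\le C\theta^{p-1}\log(1/\ell).$$
So, once $\ell$ and $\theta^{p-1}\log(1/\ell)$ are small enough,
$$\Phi(f_{w+t},h_a)\le\Phi(f_{w+t},f_w)-ca\ell^{p+1}.\tag{7}$$

*Step 4: the star.* Fix $M$. For $1\le i\le M$ set
$$\beta_i=\frac1m-(m+2)^{-i},\qquad\ell_i=a^{\beta_i},\qquad t_i=\ell_i^{m+1},\qquad f^i=f_{w+t_i},$$
and let $a\to0$. Both $\ell_i$ and $a/\ell_i^m$ are positive powers of $a$, so (7) applies.

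For $i<j$ we have $(m+1)\beta_j>1+\beta_i$, and so $t_j=o(a\ell_i)$. By (6) and (7),
$$\Phi(f^i,f^j)-\Phi(f^i,h_a)\ge\ell_i^p\,(ca\ell_i-Ct_j)>0.$$
Since $t_j=o(t_i)$, estimates (5)–(7) also give
$$\Phi(f^i,f^j)\ge(ct_i-Ct_j)\ell_i^p>Ct_j\ell_j^p\ge\Phi(f^j,h_a).$$
Thus $f^1,\dots,f^M$ form a star with hub $h_a$, and this star shrinks to $f_w$ as $a\to0$. Lemma 5 completes the proof. ∎

## 5 The $k_n$-NN classifier is not universally consistent when $p>2+\frac1{m+1}$

The second obstruction comes from densities that vanish on an interval. As in [1, 10], the centers approach the hub along a power curve.

**Proposition 8.** *Let $m\ge0$ and $p>2+\frac1{m+1}$. Let $b_1,b_2,b_3$ be the densities proportional to*
$$(\tfrac14-x)_+^m,\qquad(x-\tfrac12)_+^m,\qquad(x-\tfrac34)_+^m,$$
*read as indicator functions if $m=0$. The conclusion of Lemma 5 holds on their mixtures.*

*Proof.* Let $K$ be the set of mixtures whose three weights are at least $\frac14$. Fix $h\in K$ with all weights greater than $\frac14$; such points are dense in $K$. By hypothesis we can choose $\gamma$ with
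$$\frac{m+2}{(m+1)(p-1)}<\gamma<1.$$
For small $t>0$, the density $f_t=h+t(b_1-b_2)-t^\gamma(b_2-b_3)$ belongs to $K$. We have
$$F_t-H=tP-t^\gamma Q,\qquad P=B_1-B_2,\quad Q=B_2-B_3.$$
Here $0\le P\le1$, and $Q=0$ on $[0,\frac12]$. At $x=\frac12+y$ with $y>0$ we have $0\le Q\le(2y)^{m+1}$, with equality on the right when $y\le\frac14$.

Put $\Delta=\Delta_{f_t,h}$. If $0<y<\frac12t^{1/(m+1)}$, then $H(x)<H(\frac12)+t=F_t(\frac14)$, so $\Delta(x)>\frac14$.

For every $y>0$ we have $F_t(x)-H(x)\ge-t^\gamma(2y)^{m+1}$, while $f_t\gtrsim y^m$ on $[x,1]$. Hence $\Delta(x)\ge-Ct^\gamma$. Together these bounds give, for small $t$,
$$A(t):=\int_0^1J(\Delta)\,Q\,dx\ge ct^{(m+2)/(m+1)}-Ct^{\gamma(p-1)}>0.$$

By (1),
$$\Phi(f_t,f_s)\ge\Phi(f_t,h)+p\,(s^\gamma A(t)-s).$$
As $\gamma<1$, for fixed $t$ and all sufficiently small $s>0$ we obtain
$$\Phi(f_t,f_s)>\Phi(f_t,h)>\Phi(f_s,h).$$
Choosing $t_1>t_2>\cdots$ successively gives stars of every size, arbitrarily close to $h$. Lemma 5 applies. ∎

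## 6 Universal consistency in the remaining range

**Proposition 9.** *Let $S$ be the space of $C^{m-1}$ splines of degree at most $m$ with any fixed finite set of knots. Assume that*

- **(H1)** $1<p\le2+\frac1{m+1}$;
- **(H2)** $q(p-1)<p+1$ *whenever a density in $S$ has an isolated zero of order $q$ in $(0,1)$.*

*Then the densities in $S$ have $\sigma$-finite metric dimension under $W_p$.*

We divide the densities into strata according to their zeros. In a star with many centers in one stratum, we find two centers with similar directions and very different distances from the hub. We then use (1) to show that they violate the star inequality.

Equivalence of norms in finite dimension will be used freely. In particular, for densities $f,g\in S$, every derivative of $F-G$ on a cell is $O(\|F-G\|)$, and $\|F-G\|\lesssim W_p(f,g)$. For $q\le m$, (H1) gives
$$q(p-2)<1,\qquad\text{equivalently}\qquad1+\frac{p-1}{q+1}>p-1.\tag{8}$$

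### 6.1 Strata

The zero set of a density $f\in S$ has finitely many components $Z_\alpha$, indexed by $\alpha\ge1$. Each is an isolated zero or a *gap*, meaning a maximal interval of cells on which $f$ vanishes. For $m=0$ only gaps are counted. Write $y=\operatorname{dist}(x,Z_\alpha)$.

Next to a gap, smoothness forces $f=cy^m$ with $c>0$. At an isolated zero, $f\asymp y^q$ for some order $1\le q\le m$. This holds at interior knots too: if either one-sided order is less than $m$, then $C^{m-1}$ smoothness makes the two orders equal.

A *stratum* $Y$ is specified by the number of components, their orders $q_\alpha$ (equal to $m$ for gaps), a rational $\delta_0>0$, an integer $\kappa$, and the following requirements.

- Components that are gaps or knots are prescribed exactly. Each other zero lies in a prescribed rational interval of length at most $\delta_0$.
- No other component, and no knot outside $Z_\alpha$, lies within $2\delta_0$ of $Z_\alpha$.
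- We have $\kappa^{-1}y^{q_\alpha}\le f\le\kappa y^{q_\alpha}$ for $0<y\le\delta_0$, and $f\ge\kappa^{-1}$ at distance at least $\delta_0$ from the zero set.

Countably many strata cover the densities in $S$. Fix one stratum $Y$. Constants below depend only on $S$, $p$ and $Y$, unless a subscript indicates otherwise.

Estimate (3) holds uniformly on $Y$ near isolated zeros. Near a gap, $f\asymp y^m$ within distance $y/2$ of $x$, so
$$|\Delta_f(x,s)|\lesssim|s|/y^m\qquad\text{if }0<y\le\delta_0/2\text{ and }|s|\le cy^{m+1}.\tag{9}$$
Let $w_\alpha(f)$ be the value of $F$ on $Z_\alpha(f)$.

**Lemma 10.** *Let $f,g\in Y$, and suppose $U=F-G$ has small norm. Put $u=w_\alpha(f)-w_\alpha(g)$ and $y=\operatorname{dist}(x,Z_\alpha(f))$, and assume $y\le\delta_0/2$.*

(a) *For an isolated zero of order $q$, the positions $z,z'$ of this zero for $f$ and $g$ satisfy $|z-z'|\lesssim\|U\|$. Moreover,*
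$$|U(x)-u|\lesssim\|U\|\,(y+\|U\|)^q,\qquad D_q(y,|U(x)-u|)\lesssim\|U\|.$$

(b) *For a gap, $|U(x)-u|\lesssim\|U\|y^{m+1}$. Wherever $|U(x)-u|>|u|/2$, we have $|\Delta_{f,g}(x)|\lesssim\|U\|$.*

*Proof.* Suppose the component is a gap or a knot. On each side of it, $U-u$ is a polynomial divisible by $y^{q_\alpha+1}$ with coefficients $O(\|U\|)$. This gives the stated bounds on $U-u$.

Otherwise $|z-z'|^q\lesssim f(z')\lesssim\|U\|$, so $z'$ is close to $z$. Near $z$ we have $f^{(q)}\ge c$. Also $f^{(q-1)}(z)=0$ and
$$|f^{(q-1)}(z')|=|(f-g)^{(q-1)}(z')|\lesssim\|U\|.$$
Hence $|z-z'|\lesssim\|U\|$. The polynomials $F(z+s)-w_\alpha(f)$ and $G(z'+s)-w_\alpha(g)$ are divisible by $s^{q+1}$, and their coefficients differ by $O(\|U\|)$. Evaluating them at $s=x-z$ and $s=x-z'$ respectively gives the bound on $U-u$.

The bound on $D_q$ follows by considering $y\le\|U\|$ and $y>\|U\|$ separately. For the last assertion of (b), we have $|U|\le3|U-u|\lesssim\|U\|y^{m+1}$, so (9) applies. ∎

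### 6.2 Coordinates of a star

We use three small parameters, chosen in this order: $\delta\le\delta_0/4$, then $\varepsilon$, then $r_0$. Consider a star of radius less than $r_0$ with centers $f_1,\dots,f_M\in Y$. Its hub $h$ is any density in $S$. We must bound $M$.

Put $V_i=F_i-H$ and $\rho_i=\|V_i\|\lesssim r_0$. Number the centers so that $a:=\rho_1>0$ is the smallest $\rho_i$. Let $b$ be the total mass that $h$ gives to the gaps of $Y$.

Choose $\zeta_\alpha\in Z_\alpha(f_1)$, taking $\zeta_\alpha\in\{0,1\}$ when possible, and set
$$t_{i\alpha}=w_\alpha(f_i)-H(\zeta_\alpha).$$
Then $|t_{i\alpha}|\lesssim\rho_i$. For a gap, $t_{i\alpha}=V_i(\zeta_\alpha)$. For a component containing $0$ or $1$, $t_{i\alpha}=0$.

For any indices $i,j$, write $\rho=\max\{\rho_i,\rho_j\}$ and $y=\operatorname{dist}(x,Z_\alpha(f_i))$. When $y\le\delta$,
$$|V_j(x)-t_{j\alpha}|\lesssim\begin{cases}\rho_j(y^q+\rho)+ay&\text{for an isolated zero of order }q,\\ b+\rho_jy^{m+1}&\text{for a gap.}\end{cases}\tag{10}$$

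For the first line, decompose
$$V_j(x)-t_{j\alpha}=\big[(F_j-F_1)(x)-w_\alpha(f_j)+w_\alpha(f_1)\big]+\big[V_1(x)-V_1(\zeta_\alpha)\big].$$
The zeros of $f_1,f_i,f_j$ are within $O(\rho)$ of one another. By Lemma 10, the first bracket is $O(\rho_j(y+\rho)^q)$. The second is $O(a(y+\rho))$, and $a\le\rho_j$.

For the second line, note that $V_j'=-h$ on the gap. There $h$ is nonnegative with integral at most $b$, so $h$ and its derivatives are $O(b)$ on each cell. Since $V_j\in C^m$, Taylor expansion at the edge of the gap gives the claim.

For an isolated zero of order $q$, define
$$\omega_\alpha(s)=\int_0^\delta D_q(y,s)^{p-1}dy.$$
For a gap, put $\omega_\alpha=1$. We add an index $\alpha=0$, with $t_{i0}=\rho_i$ and $\omega_0(s)=s^{p-1}$. Finally, set
$$e_\alpha(s)=s\,\omega_\alpha(s),\qquad E_i=\sum_{\alpha\ge0}e_\alpha(|t_{i\alpha}|).$$
Each $\omega_\alpha$ is nondecreasing, and $e_\alpha(2s)\le2^pe_\alpha(s)$.

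**Lemma 11.** *We have*
$$E_i+b\lesssim\Phi(f_i,h),\qquad\Phi(f_i,f_j)\le C_\delta\Big(\|V_i-V_j\|^p+\sum_{\alpha\ge1}e_\alpha(|t_{i\alpha}-t_{j\alpha}|)\Big).$$
*Consequently, for every $L>0$, at most $C'_\delta$ centers satisfy $L\le E_i+b\le2L$.*

*Proof.* *Lower bound.* We already know that $\rho_i^p\lesssim\Phi(f_i,h)$.

For $x$ in a gap $Z$, let $d(x)$ be its distance to the endpoints of $Z$. Since $f_i$ vanishes on $Z$, equivalence of norms gives
$$\Phi(f_i,h)\ge\int_Zd(x)^ph(x)\,dx\gtrsim\int_Zh.$$
Thus $b\lesssim\Phi(f_i,h)$. If $|t_{i\alpha}|>2b$, then $|V_i|\ge|t_{i\alpha}|/2$ on the gap. Every nonzero displacement there has length at least $d(x)$, so (2) gives $|t_{i\alpha}|\lesssim\Phi(f_i,h)$.

At an interior isolated zero, let $\chi_y(s)=sD_q(y,s)^{p-1}$. This function increases, and $\chi_y(2s)\le2^p\chi_y(s)$. By (10) with $j=i$,
$$\chi_y(|t_{i\alpha}|)\lesssim\chi_y(|V_i(x)|)+\chi_y(\rho_iy)+\chi_y(\rho_i^2).$$
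Integrate over $y\le\delta$. The first term on the right gives $O(\Phi(f_i,h))$ by (2) and (3). The second is at most $\rho_i^py^{p-q(p-1)}$, which is integrable by (H2). The third is at most $\rho_i^p$ by (8).

*Upper bound.* Apply (2) with $U=V_i-V_j$, and write $u=t_{i\alpha}-t_{j\alpha}$. By Lemma 10, the integrand is $O(\chi_y(|u|)+\|U\|^p)$ within $\delta$ of an isolated zero. It is $O(|u|+\|U\|^p)$ within $\delta$ of a gap. Elsewhere $f_i\ge c_\delta$ in a neighborhood of radius $\delta/2$, so $|\Delta_{f_i,f_j}|\le C_\delta|U|$.

*Counting.* Centers with $L\le E_i+b\le2L$ satisfy $\Phi(f_i,f_j)>cL$ pairwise. Their coordinates lie in the finite-dimensional box
$$\|V\|\le(2L)^{1/p},\qquad|t_\alpha|\le e_\alpha^{-1}(2L).$$
For $\lambda\le1$ we have $e_\alpha(\lambda s)\le\lambda e_\alpha(s)$. The upper bound therefore lets us divide this box into $C'_\delta$ parts, each containing at most one center. ∎

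### 6.3 Choosing two centers

By (8) and (H2), we can fix $\eta\in(0,1)$, independent of $\delta$, such that
$$\eta\le1-q(p-2),\qquad(1-\eta)(p+1-\eta)\ge(p-1)(q+\eta)\tag{11}$$
for every order $q$ of an interior isolated zero.

We refine the cone argument of Stone [16]. Divide the centers into classes so that any two members of a class satisfy, for every $\alpha$:

1. $\|V_i/\rho_i-V_j/\rho_j\|\le\varepsilon$;
2. $t_{i\alpha}t_{j\alpha}\ge0$;
3. the proportions $e_\alpha(|t_{i\alpha}|)/E_i$ and $e_\alpha(|t_{j\alpha}|)/E_j$ differ by at most $\varepsilon$;
4. $|t_{i\alpha}|$ and $|t_{j\alpha}|$ are either both at most $a^2$, or within a factor $a^{-\eta}$ of each other.

Condition 4 needs only $1+\lceil2/\eta\rceil$ intervals for each $\alpha$. So the number of classes is bounded independently of the star.

Suppose $M$ exceeds a sufficiently large constant depending on $\delta$ and $\varepsilon$. By Lemma 11, some class contains indices $i,j,l$ with
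$$E_j+b\le\varepsilon(E_i+b),\qquad E_l+b\le\varepsilon(E_j+b).$$
In particular,
$$E_j\le\varepsilon E_i,\qquad b\le2\varepsilon E_j.\tag{12}$$

Fix this pair $i,j$, and put
$$u_\alpha=t_{i\alpha}-t_{j\alpha},\qquad A_0=\rho^{p-1}\rho_j,\qquad A_\alpha=|t_{j\alpha}|\,\omega_\alpha(|u_\alpha|)\quad(\alpha\ge1).$$
Call $\alpha\ge0$ *active* if $|t_{j\alpha}|\le|t_{i\alpha}|/2$, and *passive* otherwise.

For an active index, $u_\alpha t_{j\alpha}\ge0$ and $|u_\alpha|\ge|t_{j\alpha}|$. Hence $A_\alpha\ge e_\alpha(|t_{j\alpha}|)$.

For a passive index, $A_\alpha\lesssim e_\alpha(|t_{j\alpha}|)$. Moreover, condition 3 and (12) give
$$\frac{e_\alpha(|t_{j\alpha}|)}{E_j}\le\varepsilon+\frac{e_\alpha(|t_{i\alpha}|)}{E_i}\le\varepsilon+2^p\varepsilon\,\frac{e_\alpha(|t_{j\alpha}|)}{E_j},$$
so $e_\alpha(|t_{j\alpha}|)\le2\varepsilon E_j$. For small $\varepsilon$ we conclude that
$$A:=\sum_{\alpha\text{ active}}A_\alpha\ge\frac{E_j}2>0,\qquad b+\sum_{\alpha\text{ passive}}A_\alpha\lesssim\varepsilon A.\tag{13}$$

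### 6.4 Completing the proofs

*Proof of Proposition 9.* Let $U=V_i-V_j$ and $\Delta=\Delta_{f_i,f_j}$. Since $\Phi(f_i,f_j)>\Phi(f_i,h)$, inequality (1) forces
$$\mathcal I:=\int_0^1J(\Delta)\,V_j\,dx<0.$$
We show instead that $\mathcal I>0$. Let $\mathcal I_\alpha$ be the integral over the $\delta$-neighborhood of $Z_\alpha(f_i)$, and let $\mathcal I_0$ be the integral over the remaining set $O$. We claim that
$$\mathcal I_\alpha+(C\delta^\eta+C_\delta\varepsilon)(A_0+A_\alpha)+Cb\ \ge\ \begin{cases}cA_\alpha&\text{if }\alpha\text{ is active},\\-C_\delta A_\alpha&\text{if }\alpha\text{ is passive}.\end{cases}\tag{14}$$
For $\alpha\ge1$ we abbreviate $u=u_\alpha$ and $t=t_{j\alpha}$. Recall that $|u|\lesssim\rho$ and $|t|\lesssim\rho_j$.

*Away from the zeros.* On $O$ we have $c|U|\le|\Delta|\le C_\delta|U|$. The constant $c$ does not depend on $\delta$, because $f_i$ is uniformly bounded. The upper bound settles the passive case.

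In the active case, put $v=V_j/\rho_j$. Condition 1 gives $\|U-(\rho_i-\rho_j)v\|\le\varepsilon\rho_i$. Where $|v|\ge4\varepsilon$, the functions $U$ and $v$ have the same sign and $|U|\ge\rho_i|v|/4$. Where $|v|<4\varepsilon$, the integrand is at least $-C_\delta\varepsilon A_0$. Equivalence of norms gives $\int_O|v|^p\ge c$ for small $\delta$. Hence $\mathcal I_0\ge(c-C_\delta\varepsilon)A_0$.

*Near an isolated zero of order $q$.* Write $D=D_q(y,|u|)$ and
$$\mathcal E=A_0+D^{p-1}|V_j-t|.$$
By (3) and Lemma 10, $|\Delta|\lesssim D+\rho$. Therefore
$$|J(\Delta)V_j|\lesssim|t|D^{p-1}+\mathcal E.\tag{15}$$
If $\alpha$ is active, we also have
$$J(\Delta)V_j\ge c|t|D^{p-1}-C\mathcal E.\tag{16}$$
Indeed, where $|U-u|\le|u|/2$ and $|V_j-t|\le|t|/2$, this follows from (3) and $ut\ge0$. Elsewhere either $D\lesssim\rho$ or $|t|<2|V_j-t|$. In both cases $|t|D^{p-1}\lesssim\mathcal E$, and (16) follows from (15).

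If the zero is $0$ or $1$, then $u=t=0$ and (14) is immediate. Otherwise $|t|D^{p-1}$ integrates to $2A_\alpha$, and it remains to bound the integral of $\mathcal E$. By (10), it is at most a constant times
$$\delta A_0+\rho_j\int_0^\delta D^{p-1}y^q\,dy+\rho_j\rho\int_0^\delta D^{p-1}dy+a\int_0^\delta D^{p-1}y\,dy.$$
Using $D\le|u|/y^q$ and (11), the second term is $O(\delta^\eta A_0)$. Using $D\le|u|^{1/(q+1)}$ and (8), the third is $O(\delta A_0)$.

The last term is the one that produced the stars of Section 4. Put $\ell=|u|^{1/(q+1)}$. Then $D\le\ell(\ell/y)^\vartheta$ for every $\vartheta\in[0,q]$.

If $q(p-1)\le2-\eta$, take $\vartheta=q$. The term is then $O(\delta^\eta a|u|^{p-1})=O(\delta^\eta A_0)$.

Otherwise take $\vartheta=(2-\eta)/(p-1)$. The term is then $O(\delta^\eta a\ell^{p+1-\eta})$, and there are two possibilities.

- If $\ell^{q+\eta}\le a^{1-\eta}$, then (11) gives $a\ell^{p+1-\eta}\le a^p\le A_0$.
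- If $\ell^{q+\eta}>a^{1-\eta}$, then $|u|>a^2$, so conditions 2 and 4 give $a^\eta|u|\le|t|$. For small $r_0$ we have $\ell\le\delta$, and hence $\omega_\alpha(|u|)\ge\ell^p$. Thus $a\ell^{p+1-\eta}\le a^\eta|u|\ell^p\le A_\alpha$.

This proves (14) for isolated zeros.

*Near a gap.* By Lemma 10, the points where $|U-u|>|u|/2$ contribute at least $-C\delta A_0$. At the other points, which include the whole gap, $\Delta$ has the sign of $u$ and $|U|\le2|u|$. On these points split $V_j=t+(V_j-t)$.

The term $t$ always contributes at least $-|t|=-A_\alpha$. If $\alpha$ is active and $t\ne0$, then $ut>0$, and on the gap $|\Delta|$ is at least the distance to its endpoints. So in the active case this term contributes at least $cA_\alpha$.

For the other term put $\ell=|u|^{1/(m+1)}$. Use $|\Delta|\le1$ when $y\le C\ell$, and use (9) when $y>C\ell$. By (10) and (8), the contribution is bounded in absolute value by a constant times
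$$b+\rho_j\int_0^{C\ell}y^{m+1}dy+\rho_j|u|^{p-1}\int_0^\delta y^{1-m(p-2)}dy\ \lesssim\ b+\rho_j|u|\ell+\delta A_0.$$

The middle term is the one that produced the stars of Section 5. Evaluating condition 1 at $\zeta_\alpha$ gives $\rho_j|u|\le\rho(2|t|+\varepsilon\rho_j)$. By (H1),
$$\rho\ell\lesssim\rho^{1+1/(m+1)}\le\rho^{p-1}.$$
Also $\rho\ell\le\varepsilon$ for small $r_0$. Hence $\rho_j|u|\ell\lesssim\varepsilon(A_\alpha+A_0)$, which proves (14) for gaps.

Summing (14) over $\alpha$ and using (13), we obtain
$$\mathcal I\ge(c-C\delta^\eta-C_\delta\varepsilon)A.$$
This is positive once $\delta$, and then $\varepsilon$, are small enough. The contradiction bounds $M$ on each stratum. ∎

*Proof of Theorem 1.* With at least $m+1$ vanishing moments, the translates of the Daubechies scaling function reproduce all polynomials of degree at most $m$ [8]. Thus $\mathcal V_N$ contains the polynomial densities of Proposition 7. ∎

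*Proof of Theorem 2.* Proposition 7 covers $p\ge\frac{m+1}{m-1}$. For $1<p<\frac{m+1}{m-1}$, apply Proposition 9 in degree $d$ with no interior knots. Condition (H1) holds because $p<2$. Interior zeros of a nonnegative polynomial have even order, hence order at most $m$, so (H2) holds too. Theorem 4 gives consistency. ∎

*Proof of Theorem 3.* The knots include $\frac14$, $\frac12$ and $\frac34$. If the first inequality fails, apply Proposition 8. If the second fails, then $m\ge2$ and $p\ge\frac{m+1}{m-1}$, so Proposition 7 applies. If both hold, apply Proposition 9 and Theorem 4. ∎

## 7 Conclusion and open problems

The value $p=1$ is the only exponent for which the wavelet theorem of [13] holds for all the wavelets it covers. For splines, the range of $p$ is limited by two effects: a hub can fill a zero of high order, and transport across a gap depends on the density at its edge. The first effect decides the answer from degree three on, so smoother wavelets allow fewer exponents.

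Two questions remain open.

- What is the exact range of $p$ for a given Daubechies wavelet? Theorem 1 uses only its polynomial densities, and other densities in $\mathcal V_N$ may fail at a smaller exponent.
- What is the exact range for tensor-product splines on a cube? Taking products with a fixed density preserves $W_p$, so both counterexamples carry over. The proof of Proposition 9 is specific to the interval.
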